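# Online Markov Decision Processes under Downward Variation: Minimax Dynamic Regret and the Right Amount of Smoothing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Li and Li proved that Follow the Weighted Leader (FWL), which plans against an exponentially smoothed reward, has dynamic regret at most proportional to the total variation $V$ of the rewards. Their bound is smallest without smoothing, a feature they attributed to the proof. This paper determines how far the bound can be lowered in terms of the downward variation $V^\downarrow$, which counts only decreases, and how much smoothing this takes. We consider finite unichain Markov decision processes (MDPs) with known transitions, full-information feedback, and mixing parameter at most $\Lambda$. FWL with memory $\Lambda$ has regret $O(\Lambda V^\downarrow\log(2+V/V^\downarrow))$. A lower bound for all online algorithms shows that the logarithm is necessary. We thereby obtain the minimax regret over this class, up to universal constants, for every horizon and every pair of budgets on $V^\downarrow$ and $V$. FWL attains this rate uniformly if and only if its memory is of order $\Lambda$. In particular, we construct uniformly mixing MDPs on which unsmoothed FWL exceeds the minimax rate by a factor $\Omega(\log\Lambda/(\log\log\Lambda)^2)$.**

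## I. Introduction

We study an online MDP with known transition probabilities and arbitrary reward functions $r_1,\dots,r_T$. Each $r_t$ is revealed after the action at time $t$ is taken. The learner is compared with the best nonstationary policy in hindsight.

For this problem, Li and Li [1] proposed FWL. It follows an average optimal policy for the smoothed reward $\hat r_t=\theta\hat r_{t-1}+(1-\theta)r_{t-1}$. We call $w=1/(1-\theta)$ its *memory*. For unichain MDPs with a state that is recurrent under every policy, they proved that its dynamic regret is at most

$$\big(3\kappa+(2+\kappa)w\big)V,\qquad V=\sum_{t=1}^{T+1}\|r_t-r_{t-1}\|_\infty, \tag{1}$$

where $r_0=r_{T+1}=0$ and $\kappa$ depends on the transitions. They also proved an $\Omega(V)$ lower bound. They noted that (1) favors $\theta=0$, and suggested that this is not fundamental.

The bound (1) charges increases and decreases of the reward alike. We ask whether it suffices to charge the *downward variation*

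$$V^\downarrow=\sum_{t=1}^{T+1}\|(r_{t-1}-r_t)_+\|_\infty .$$

The difference is large when options improve at different times. If the rewards lie in $[0,1]$ and are nondecreasing on $1,\dots,T$, then $V^\downarrow\le1$, while $V$ can be as large as the number of state-action pairs. With a single state, a telescoping sum shows that following the last reward has regret at most $V^\downarrow$. With dynamics, increases also cause regret, because the offline policy can reach a state before its reward rises.

Let $\Lambda$ bound the mixing parameter defined in Section II-B, which is finite for every unichain MDP. We prove three results.

1) Over all such MDPs and all rewards with $V^\downarrow\le U$ and $V\le RU$, the minimax regret is, up to universal constants,
$$U\min\Big\{T,\ \Lambda\log\big(2+\min\{R,T/\Lambda\}\big)\Big\}.$$
Thus the total variation enters only through a logarithm, and this logarithm cannot be removed.

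2) FWL with $w=\Lambda$ attains this rate. It does not need to know $U$, $R$ or $T$, and no common recurrent state is required.

3) FWL misses the rate by an unbounded factor when $w/\Lambda\to0$ or $w/\Lambda\to\infty$. Hence, under these two budgets, smoothing is necessary for FWL even though the rewards are observed without noise. This gives a worst-case justification for the suggestion in [1].

### A. Related works

Online MDPs were first analyzed through static regret [2]. The closest works to ours are [1] and its extension to varying transitions [3], whose bounds are linear in the total variation. Variation budgets are also standard in nonstationary optimization [4] and reinforcement learning [5]–[7]. All of these budgets are two-sided.

For uniformly mixing MDPs with mixing time $\tau$, [8] obtains dynamic regret $\tilde O(\sqrt{\tau T(1+\tau P_T)}+\tau^2P_T)$, where $P_T$ is the path length of the comparator policies. Under a contraction assumption, [9] obtains regret that decays exponentially in the length of a forecast window. For nondecreasing rewards in $[0,1]$, our bound is $O(\Lambda\log(2+T/\Lambda))$. It uses no forecasts and does not depend on the size of the MDP or on $P_T$.

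Monotone rewards have been studied for rising and rotting bandits [10]–[12]. To our knowledge, neither the minimax rate above nor the necessity of smoothing was previously known for online MDPs.

Our upper bound follows [1] in comparing both the learner and the offline policy with the gains and biases of frozen MDPs. Our mixing parameter is Seneta's condition number [13], maximized over policies. Lemma 1 uses the familiar principle that a mixing chain cannot have two disjoint long-lived regions; see [14] for related results.

### B. Notations

We write $\|\cdot\|$ for the infinity-norm and $\operatorname{sp}(f)=\max f-\min f$. Inequalities between functions are entrywise, and scalars are identified with constant functions. The symbols $c,C$ denote positive universal constants. Logarithms are natural unless a base is shown.

## II. Problem formulation

The MDP has states $S=\{1,\dots,n\}$, a set $A$ of $m$ actions, and known transition probabilities $P=\{p_{sj}(a)\}$. Put $P_af(s)=\sum_jp_{sj}(a)f(j)$, and define $P_\pi$ in the same way for a policy $\pi$. The rewards $r_t:S\times A\to\mathbb R$ are fixed in advance. An online algorithm $\mathcal A$ chooses a possibly randomized policy $\pi_t$ from $P$ and $r_1,\dots,r_{t-1}$.

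### A. Performance metric: dynamic regret

Let $J_T(\mathcal A)(s)$ be the expected total reward from the initial state $s$, and let $J_T^*(s)$ be its maximum over all policy sequences. The dynamic regret is

$$\operatorname{Reg}(\mathcal A)=\|J_T^*-J_T(\mathcal A)\|.$$

For $U>0$ and $R\ge1$, a reward sequence is *$(U,R)$-admissible* if $V^\downarrow\le U$ and $V\le RU$. Since $V^\downarrow\le V$, the case $R=1$ is the total variation budget of [1].

### B. Assumptions

Fix $\Lambda\ge2$. We write $\mathcal P_\Lambda$ for the class of finite MDPs satisfying the following condition.

**Assumption 1.** *For every deterministic stationary policy $\pi$ and every $f\in\mathbb R^n$,*
$$\operatorname{sp}(f)\le\Lambda\operatorname{sp}(f-P_\pi f).$$

Let $H\in[0,\infty]$ be the largest expected time to reach state $n$, over all initial states and deterministic stationary policies. Under the assumptions of [1], $\kappa=2n/(1-\rho)$, where $\rho<1$ bounds the probability of missing state $n$ for $n$ steps. Hence $H\le\kappa/2$ there. The next proposition is proved in Appendix A.

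**Proposition 1.** *Assumption 1 holds for some $\Lambda$ if and only if the MDP is unichain. It holds if $H\le\Lambda$. It also holds if any two transition rows have total variation distance at most $1-1/\Lambda$.*

We call an MDP with the last property *uniformly mixing*.

### C. Preliminaries: average-reward MDP

Define $B_rf(s)=\max_a[r(s,a)+P_af(s)]$. In a finite unichain MDP, the Bellman equation

$$h_r+g_r=B_rh_r,\qquad h_r(n)=0, \tag{2}$$

has a solution, and the scalar $g_r$ is the optimal gain [15, Section 8.4]. In particular, $g_r$ is nondecreasing in $r$. The bias $h_r$ is unique, as also follows from Lemma 2 below. An action attaining the maximum in (2) is called *greedy* for $r$.

## III. Online Algorithm: Follow the Weighted Leader

We use the algorithm of [1] without modification.

**Algorithm 1: $\mathrm{FWL}_\theta$, for $\theta\in[0,1)$**

1. Set $\hat r_1=0$.
2. At time $t$, follow a policy that is greedy for $\hat r_t$ at every state.
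3. Observe $r_t$ and set $\hat r_{t+1}=\theta\hat r_t+(1-\theta)r_t$.

As in the analysis of [1], the average optimal policy is one that attains the maximum in (2). All our results hold for every rule of breaking ties.

## IV. Regret Analysis

We first state the upper bound, the lower bound for all algorithms, and the result on the choice of $\theta$. The proofs follow.

### A. Regret Upper Bounds

If $V^\downarrow=0$, then all rewards vanish, so we exclude this case.

**Theorem 1.** *Let $P\in\mathcal P_\Lambda$ and $Q=\min\{V/V^\downarrow,\ T/w,\ nm\}$. Then*

$$\operatorname{Reg}(\mathrm{FWL}_\theta)\le CV^\downarrow\Big[(\Lambda+w)\log(2+Q)+\min\Big\{\Lambda\log\Big(1+\frac\Lambda w\Big),\ H,\ \frac{\Lambda V}{V^\downarrow}\Big\}\Big].$$

1) **First term.** It accounts for the foresight of the offline policy and the lag of the smoothed reward. It favors a short memory.

2) **Second term.** It accounts for reacting to changes on time scales between $w$ and $\Lambda$. It favors a long memory. It is absorbed by the first term when $w\ge\Lambda$ or $H=O(\Lambda)$.

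3) **Comparison with (1).** The bound is always $O((\Lambda+w)V)$. Under the assumptions of [1] we may take $\Lambda=\kappa$, so it is never worse than (1) by more than a universal constant.

### B. Fundamental Lower Bound

Define

$$\Psi=U\min\Big\{T,\ \Lambda\log\big(2+\min\{R,T/\Lambda\}\big)\Big\}.$$

**Theorem 2.** *For all $\Lambda\ge2$, $T\ge1$, $U>0$ and $R\ge1$, there is a uniformly mixing $P\in\mathcal P_\Lambda$ with $H\le\Lambda$ such that every online algorithm has regret at least $c\Psi$ on some $(U,R)$-admissible sequence. The sequence can be taken nonnegative and nondecreasing on $1,\dots,T$.*

**Corollary 1.** *The minimax regret over $\mathcal P_\Lambda$ and $(U,R)$-admissible sequences lies between $c\Psi$ and $C\Psi$. The upper bound is attained by FWL with $w=\Lambda$.*

The roles of increases and decreases cannot be exchanged. In the next example, the upward variation is at most one, yet the regret is polynomial in both $T$ and $m$.

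**Proposition 2.** *Consider one state, $N+1$ actions and $T=2N^2$. Every online algorithm has regret at least $N/8$ on some reward sequence in $[0,1]$ that is nonincreasing on $1,\dots,T$.*

### C. The Choice of θ

**Theorem 3.** *Let $k\ge4$ be an integer, let $d=2k+1$, and suppose $\Lambda\ge4wd^{k+2}$. There are a uniformly mixing $P\in\mathcal P_\Lambda$, a horizon $T$, a budget $U>0$, and a $(U,d^2)$-admissible sequence such that*
$$\operatorname{Reg}(\mathrm{FWL}_\theta)\ge k\Lambda U/28 .$$

On the same instance, FWL with memory $\Lambda$ has regret $O(\Lambda U\log k)$, by Corollary 1.

Let $\Gamma(w,\Lambda)$ be the supremum of $\operatorname{Reg}(\mathrm{FWL}_\theta)/\Psi$ over $P\in\mathcal P_\Lambda$, all $T,U,R$, and all admissible sequences.

**Corollary 2.** *If $w\ge\Lambda$, then $cw/\Lambda\le\Gamma\le Cw/\Lambda$. If $\Lambda/w$ exceeds a universal constant, then*
$$c\,\frac{\log(\Lambda/w)}{(\log\log(\Lambda/w))^2}\le\Gamma\le C\log(\Lambda/w).$$
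*Along any family of pairs $(w,\Lambda)$, the ratio $\Gamma$ is bounded if and only if $w/\Lambda$ is bounded away from $0$ and $\infty$.*

**Remark 1.** The need for smoothing is invisible in two subclasses. By Theorems 1 and 2, $\theta=0$ attains the minimax rate if only $V$ is constrained, or if the MDP is required to satisfy $H\le\Lambda$.

Proposition 2 and the corollaries are proved in Appendices E and F.

### D. Proof of Theorem 1

Let $K$ be the power of two with $8\Lambda\le K<16\Lambda$. Call $f\in\mathbb R^n$ *$\delta$-holdable* if at every state $s$ some action satisfies $P_af(s)\le f(s)+\delta$. Evaluating at a minimizer of $f$ shows that $\delta\ge0$.

The basic fact is that two holdable functions have a common approximate minimizer.

**Lemma 1.** *If $f_i$ is $\delta_i$-holdable for $i=1,2$, then*
$$\min(f_1+f_2)\le\min f_1+\min f_2+K(\delta_1+\delta_2).$$

*Proof.* Normalize so that $\min f_i=f_i(s^i)=0$, and put $\sigma=\min(f_1+f_2)$. The functions $\phi_i=(\sigma/2-f_i)_+$ have disjoint supports, so $\phi_1+\phi_2\le\sigma/2$.

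Choose a deterministic policy $\pi$ that uses the holding action of $f_i$ on the support of $\phi_i$. Then $P_\pi\phi_i\ge\phi_i-\delta_i$ at every state. Therefore
$$P_\pi^t\phi_1(s^1)\ge\sigma/2-t\delta_1,\qquad P_\pi^t\phi_1(s^2)\le\sigma/2-P^t_\pi\phi_2(s^2)\le t\delta_2 .$$
Let $N=K/2$ and $F=\sum_{t=0}^{N-1}P_\pi^t\phi_1$. The function $F-P_\pi F=\phi_1-P_\pi^N\phi_1$ has span at most $\sigma$. Assumption 1 gives
$$\frac{N\sigma}2-\frac{N^2(\delta_1+\delta_2)}2\le F(s^1)-F(s^2)\le\Lambda\sigma\le\frac{N\sigma}4 .$$
Hence $\sigma\le K(\delta_1+\delta_2)$. □

**Lemma 2.** *For rewards $r,v_i$ and weights $\lambda_i\ge0$, the function $\sum_i\lambda_i(h_{v_i}-h_r)$ is $\delta$-holdable with*
$$\delta=\sum_i\lambda_i(g_{v_i}-g_r)-\min\sum_i\lambda_i(v_i-r).$$
*Moreover, $\|h_v-h_r\|\le\operatorname{sp}(h_v-h_r)\le K\operatorname{sp}(v-r)$ for all rewards $r,v$.*

*Proof.* If $a$ is greedy for $r$ at $s$, then (2) gives
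$$P_a(h_v-h_r)(s)\le(h_v-h_r)(s)+g_v-g_r-(v-r)(s,a).$$
A weighted sum proves the first claim. For the second, apply Lemma 1 to $h_v-h_r$ and $h_r-h_v$, and recall that biases vanish at state $n$. □

**Step 1: Reduce to nondecreasing rewards.** Put $M=V^\downarrow$ and
$$v_t=r_t+\sum_{u=1}^t\|(r_{u-1}-r_u)_+\|,\qquad 0\le t\le T+1.$$
This sequence is nondecreasing, with $v_0=0$ and $v_{T+1}=M$. Extend it by $v_t=0$ for $t<0$ and $v_t=M$ for $t>T+1$. Define $x_t=0$ for $t\le0$ and $x_{t+1}=\theta x_t+(1-\theta)v_t$.

For $1\le t\le T$, both $v_t-r_t$ and $x_t-\hat r_t$ are constant functions. So FWL is greedy for $x_t$, and we may compute all total rewards with $v_t$ without changing the regret. In particular, every algorithm satisfies
$$\operatorname{Reg}\le TV^\downarrow. \tag{3}$$

By induction, $0\le x_t\le x_{t+1}\le v_t$, and $x_t\to M$. The increments $\Delta_t=x_{t+1}-x_t$ satisfy
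$$\Delta_t=(v_t-x_t)/w=\theta\Delta_{t-1}+(1-\theta)(v_t-v_{t-1}). \tag{4}$$

Let $Y=\sum_t\|\Delta_t\|$, so $Y\ge M$. The second expression in (4) gives $Y\le V+M\le2V$. The first gives $\|\Delta_t\|\le M/w$. Since $\Delta_t$ decays by the factor $\theta$ after time $T+1$, this yields $Y\le M(1+T/w)$. Monotonicity gives $Y\le nmM$. Therefore
$$1\le\lambda:=\log_2(2Y/M)\le C\log(2+Q).$$

Write $(g_t,h_t)$ for the gain and bias of $x_t$. Then $g_t$ is nondecreasing from $0$ to $M$. Also $h_t=0$ for $t\le1$, and $h_t\to0$. For each integer $p\ge1$, define
$$Z_p=\sum_{j\in\mathbb Z}\min\big(h_{(j+1)p}-h_{jp}\big).$$
Each summand is nonpositive, and Lemma 2 gives $-KY\le Z_p\le0$.

**Step 2: Bound the reward of FWL from below.** Greediness gives $x_t(s_t,a_t)=g_t+h_t(s_t)-P_{a_t}h_t(s_t)$. Since $v_t\ge x_t$, summation yields
$$J_T(\mathrm{FWL}_\theta)\ge\sum_{t=1}^Tg_t+\mathbb E\Big[\sum_{t=1}^T(h_{t+1}-h_t)(s_{t+1})-h_{T+1}(s_{T+1})\Big].$$
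Using $-h_{T+1}=\sum_{t>T}(h_{t+1}-h_t)$, we obtain
$$J_T(\mathrm{FWL}_\theta)\ge\sum_{t=1}^Tg_t+Z_1. \tag{5}$$

**Step 3: Bound the optimal reward from above.** We use the following lemma, proved in Appendix B. It does not require aperiodicity.

**Lemma 3.** *If $r\le v$ and $L$ is a positive multiple of $2K$, then*
$$B_r^Lh_v\le h_r+Lg_r+\min(h_v-h_r)+4L(g_v-g_r)+2^{-L/(2K)}K\|v-r\|.$$

Let $L$ be the least power of two with $L\ge(2K+w)\lambda$. It is a multiple of $2K$. Both $\theta^L$ and $2^{-L/(2K)}$ are at most $M/(2Y)$.

Monotonicity gives $x_{t+L}\ge\theta^Lx_t+(1-\theta^L)v_t$, so $v_t\le x_{t+L}+\theta^Lw\|\Delta_t\|$. These error terms sum to at most $LM$. Also, $x_{t+L}\le x_{(j+1)L}$ whenever $t\le jL$.

Extend the horizon to $NL\ge T$. Each added step pays exactly $M$, so dynamic programming gives
$$J_T^*+(NL-T)M\le LM+B^L_{x_{2L}}B^L_{x_{3L}}\cdots B^L_{x_{(N+1)L}}0 .$$
Replace the terminal vector $0$ by $h_{(N+2)L}$, at a cost $o(1)$ as $N\to\infty$. Apply Lemma 3 to each block, starting from the last. The composition is then at most
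$$h_{2L}+\sum_{j=2}^{N+1}\Big[Lg_{jL}+\min\big(h_{(j+1)L}-h_{jL}\big)\Big]+4LM+KM+o(1).$$
By Lemma 2,
$$h_{2L}\le\min(h_L-h_0)+\min(h_{2L}-h_L)+2KM.$$
Since $g_t$ is nondecreasing and lies in $[0,M]$,
$$L\sum_{j=2}^{N+1}g_{jL}\le\sum_{t=1}^{NL}g_t+2LM\le\sum_{t=1}^Tg_t+(NL-T)M+2LM .$$
Letting $N\to\infty$ gives $J_T^*\le\sum_{t=1}^Tg_t+Z_L+9LM$. Together with (5),
$$\operatorname{Reg}(\mathrm{FWL}_\theta)\le Z_L-Z_1+9LM. \tag{6}$$

**Step 4: Compare the time scales.** Each doubling of $p$ costs at most $KM$. Smoothing makes the scales well below $w$ much cheaper. The proof is in Appendix C.

**Lemma 4.** *For every $p\ge1$, we have $Z_{2p}-Z_p\le KM$. Let $p_0$ be the largest power of two not exceeding $w$. If $p=2^{-i}p_0\ge1$ for an integer $i\ge0$, then also*
$$Z_{2p}-Z_p\le2KY(1+i)2^{-i}.$$

The second bound is at most $2KM\,2^{\lambda-i/2}$. Use it for $i>2\lambda$, and use the first bound at all other scales. This gives
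$$Z_L-Z_1\le KM\big(2\lambda+7+\log_2(L/p_0)\big)\le C\Lambda M\big(\lambda+\log(1+\Lambda/w)\big),$$
because $L/p_0\le4(1+2K/w)\lambda$.

We also have $Z_L-Z_1\le-Z_1\le KY\le2KV$.

Finally, suppose $H<\infty$. By Lemma 2, $f=h_{t+1}-h_t$ is $(g_{t+1}-g_t)$-holdable. Following its holding actions until state $n$ is reached gives
$$0=f(n)\le\min f+H(g_{t+1}-g_t).$$
Hence $Z_L-Z_1\le HM$. Substituting these three bounds into (6) proves the theorem. □

### E. Proof of Theorem 2

Let $\alpha=1/\Lambda$ and $\beta=1-\alpha\ge1/2$. The MDP has a hub, which serves as state $n$. For each action $a$ there is a branch of states $(a,1),\dots,(a,\ell)$.

From every state, the process moves to the hub with probability $\alpha$. Otherwise, action $a$ takes the hub to $(a,1)$, and every action takes $(a,i)$ to $(a,\min\{i+1,\ell\})$. This MDP is uniformly mixing and has $H=\Lambda$.

Start at the hub. Rewards away from the hub will not depend on the action. Choosing $a$ at the hub at time $u$ begins an excursion with expected reward
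$$G_u(a)=r_u(\mathrm{hub},a)+\sum_{i=1}^{T-u}\beta^i\,r_{u+i}\big((a,\min\{i,\ell\})\big).$$
The probability of being at the hub at time $u$ is independent of the policies and is at least $\alpha$. Consequently,
$$\operatorname{Reg}\ge\sum_{u=1}^T\Pr(s_u=\mathrm{hub})\Big[\max_aG_u(a)-\sum_a\pi_u(a|\mathrm{hub})G_u(a)\Big], \tag{7}$$
and every summand is nonnegative. It suffices to bound the expectation of (7) under random admissible rewards.

Put $Q=\min\{R,T/\Lambda\}$, and let $Q_0$ be a large universal constant.

**Case 1: $Q<Q_0$.** Take two actions and $\ell=1$. Choose one action uniformly. This action at the hub and its branch pay $U/2$ at all times $1,\dots,T$, and all other rewards are zero. Then $V=U$. The first summand of (7) has expectation
$$\frac U4\sum_{i=0}^{T-1}\beta^i\ge\frac U8\min\{T,\Lambda\}\ge c\Psi.$$

**Case 2: $Q\ge Q_0$.** By scaling, assume $U=2$. Let $N=\lfloor\sqrt Q\rfloor$, and let $\ell$ be the least integer with $\beta^\ell\le1/(4N)$. Then
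$$\beta^\ell\ge\frac1{8N},\qquad\frac\Lambda2\log(4N)\le\ell\le\Lambda\log(4N)+1 .$$
For large $Q_0$, we have $N+1\le R$ and $2N\ell+\Lambda\le T$.

Take $N$ pairs of actions. In each pair, choose a winner uniformly and independently. Put $\eta=4\beta^\ell\le1/N$ and $t_j=2(j-1)\ell+1$. Rewards are initially zero and rise as follows.

- From time $t_j$ on, both actions of pair $j$ at the hub, and all states on their branches, pay $j\eta$.
- From time $t_j+\ell$ on, the last state on the winner's branch pays an extra $1$.

The rewards are nondecreasing and lie in $[0,2]$. Thus $V^\downarrow\le2$ and $V\le2N+2\le RU$.

Fix $u\in[t_j,t_j+\ell-1]$. Put $W=\sum_{i=0}^{T-u}\beta^i$ and $z=\Lambda\beta^\ell$. Since $T-u-\ell\ge\Lambda$, we have $W\ge\Lambda/2$ and $\sum_{i=\ell}^{T-u}\beta^i\ge z/2$. In particular, $\eta W\ge2z$. The excursion values are as follows.

- The winner of pair $j$ has $G_u\ge j\eta W+z/2$.
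- The loser of pair $j$ has $G_u=j\eta W$.
- An action in an earlier pair has $G_u\le(j-1)\eta W+z\le j\eta W$.
- An action in a later pair pays nothing for $\ell$ steps, so $G_u\le2z\le j\eta W$.

The policy $\pi_u$ is independent of the winner of pair $j$, so it misses that winner with probability at least $1/2$. There are $N\ell$ such times $u$. The expectation of (7) is therefore at least
$$\alpha N\ell\,\frac z4=\frac{N\ell\beta^\ell}4\ge\frac{\Lambda\log(4N)}{64}\ge c\Psi .\qquad\square$$

### F. Proof of Theorem 3

We make the bias a sum of $k$ sawtooth waves that travel at different speeds. FWL pays to keep ahead of all $k$ waves. Because the speeds are well separated, the waves can be sustained by rewards whose long-run rate of increase does not grow with $k$.

**Step 1: The MDP.** Put $\alpha=2/\Lambda$ and $b=\lceil w\rceil d^2$. The hypothesis gives $\alpha bd^k\le1$.

The states are $x\in\mathbb Z_d^k$, with coordinates $\ell=0,\dots,k-1$. For $z\in\mathbb Z_d^k$, let $\nu_z$ be the uniform distribution on
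$$X_z=\{x:x_\ell\ne z_\ell\text{ for all }\ell\}.$$
An action is a pair $(z,I)$, where $I$ is a set of coordinates with indicator vector $e_I$. With probability $1-\alpha$, it moves $x$ to $x+e_I$. With probability $\alpha$, it draws the next state from $\nu_z$.

Any two distributions $\nu_z$ share mass at least $(1-1/(d-1))^k\ge1/2$. So any two transition rows share mass at least $1/\Lambda$, and the MDP is uniformly mixing.

**Step 2: A nondecreasing path of rewards.** For integers $j\ge0$, let $z(j)$ have coordinates $z_\ell(j)=\lfloor j/d^\ell\rfloor\bmod d$. Define
$$\phi_j(x)=\sum_\ell d^\ell\big[(x_\ell-z_\ell(j))\bmod d\big]\in[0,d^k),\qquad \chi(I)=\sum_{\ell\in I}d^\ell .$$
Then $\phi_j(x+e_I)\le\phi_j(x)+\chi(I)$. Equality holds for $I=\emptyset$ and for $I=I_j(x):=\{\ell:x_\ell=z_\ell(j)\}$. Moreover,
$$\phi_{j+1}(x)-\phi_j(x)=\sum_{\ell:\ d^\ell\mid j+1}\big(d^{\ell+1}\mathbf 1[x_\ell=z_\ell(j)]-d^\ell\big). \tag{8}$$

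Write $\nu_z\phi$ for the mean of $\phi$ under $\nu_z$, and set
$$q_j(x,z)=\alpha\big[4j+\phi_j(x)-\nu_z\phi_j\big],\qquad u_j=\min_{i\ge j}q_i,$$
$$y_j\big(x,(z,I)\big)=u_j(x,z)-(1-\alpha)\chi(I).$$
The rewards $y_j$ are nondecreasing in $j$, and $\|u_j-4\alpha j\|\le\alpha d^k$. The next lemma, proved in Appendix D, uses the separation of the speeds.

**Lemma 5.** *For $i\in\{j,j+1\}$ and all $x$, we have $u_i(x,z(j))=q_i(x,z(j))$.*

Extend $y_j$ and $\phi_j$ to real indices $\tau\ge0$ by linear interpolation. From $u_j\le q_j$ and linearity,
$$y_\tau(x,a)+P_a\phi_\tau(x)\le4\alpha\tau+\phi_\tau(x)\quad\text{for all }x,a. \tag{9}$$
By Lemma 5, equality holds for $a=(z(j),\emptyset)$ throughout $\tau\in[j,j+1]$. It also holds for $a=(z(j),I_j(x))$ at $\tau=j$. Hence $y_\tau$ has gain $4\alpha\tau$, its bias is $\phi_\tau$ up to a constant, and these actions are greedy.

Since $u_j=\min\{q_j,u_{j+1}\}$, we have $0\le u_{j+1}-u_j\le(q_{j+1}-q_j)_+$. Thus (8) gives
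$$\sum_{j<N}\|y_{j+1}-y_j\|\le\alpha N(4+kd)\le\alpha Nd^2. \tag{10}$$

**Step 3: The observed rewards.** Let $N$ be a large multiple of $d^k$. In the rest of the proof, $O(1)$ denotes a quantity bounded independently of $N$.

Put $T=Nb+1$ and $\tau(t)=(t-2)/b$. *Round $j$* consists of the $b$ times with $\tau(t)\in[j,j+1)$. Set
$$\hat r_1=0,\qquad\hat r_t=y_{\tau(t)}\ \ (2\le t\le T+1),\qquad r_t=\hat r_t+w(\hat r_{t+1}-\hat r_t)\ \ (1\le t\le T).$$
Then $\hat r_t$ is exactly the smoothed reward that FWL computes from $r_1,\dots,r_{t-1}$.

During round $j$, the difference $r_t-\hat r_t$ equals $(w/b)(y_{j+1}-y_j)$. By (10), the sequence $r_t-\hat r_t$ has total variation at most $2\alpha N+O(1)$, and
$$\sum_{t=1}^T\|r_t-\hat r_t\|\le w\alpha d^2N+O(1)\le N/4+O(1). \tag{11}$$
The sequence $\hat r_1,\dots,\hat r_T$ has downward variation at most $4\alpha N+O(1)$ and total variation at most $(d^2+4)\alpha N+O(1)$. Both variations are subadditive. So, for large $N$, the sequence $r_t$ is $(U,d^2)$-admissible with $U=7\alpha N$.

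Designate the action $(z(j),I_j(x))$ at the first time of round $j$, and $(z(j),\emptyset)$ at its other times. These actions are greedy. To force FWL to choose them, subtract $1/T$ from $\hat r_t$ at all other actions for $2\le t\le T$, and recompute $r_t$. The gains and biases are unchanged. Each $r_t$ changes by at most $2w/T$, so total rewards and both variations change by $O(1)$. We absorb this change into the $O(1)$ terms.

**Step 4: The regret.** At every time $t$ of round $j$, FWL has $s_{t+1}\in X_{z(j)}$. Indeed, the first action moves every state into this set, and the later actions keep it there. By (8),
$$(\phi_{\tau(t+1)}-\phi_{\tau(t)})(s_{t+1})=-\frac1b\sum_{\ell:\ d^\ell\mid j+1}d^\ell .$$
Over the $N$ rounds, each coordinate contributes exactly $-N$. Summing the equality case of (9) gives
$$\mathbb E\sum_{t=2}^T\hat r_t(s_t,a_t)=\sum_{t=2}^T4\alpha\tau(t)-kN+O(1).$$

Now consider the policy that plays $(z(j),\emptyset)$ throughout round $j$. By Lemma 5, its reward under $\hat r_t$ is at least $4\alpha\tau(t)-\alpha d^k$ at every state. Since $\alpha bd^k\le1$, its total is at least $\sum_{t=2}^T4\alpha\tau(t)-N$.

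Applying (11) to both policies, we find that for large $N$,
$$\operatorname{Reg}(\mathrm{FWL}_\theta)\ge(k-1)N-N/2-O(1)\ge kN/2=k\Lambda U/28 .\qquad\square$$

## V. Conclusion

We determined, up to universal constants, the minimax dynamic regret over unichain MDPs with mixing parameter at most $\Lambda$, under budgets on the downward and total variation. FWL attains this rate uniformly exactly when its memory is of order $\Lambda$.

Two questions remain. Our bounds on the penalty for a short memory differ by a factor $(\log\log(\Lambda/w))^2$. Also, our lower bounds are worst-case over $\mathcal P_\Lambda$, and we have not determined the rate for each individual MDP.

## Appendix

### A. Proof of Proposition 1

Let $u=f-P_\pi f$. It has mean zero under every stationary distribution of $P_\pi$, so $\min u\le0\le\max u$. In particular, $u$ is constant only if $f=P_\pi f$. All such $f$ are constant exactly when $P_\pi$ is unichain. Thus $I-P_\pi$ is invertible modulo constants exactly in that case. There are finitely many deterministic policies, which proves the first claim.

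If $H<\infty$, then $f(s)-f(n)$ is the expected sum of $u$ before state $n$ is reached. It lies in $[H\min u,H\max u]$, so $\operatorname{sp}(f)\le H\operatorname{sp}(u)$.

Under the condition on the rows, $\operatorname{sp}(P_\pi f)\le(1-1/\Lambda)\operatorname{sp}(f)$. The last claim follows from $f=u+P_\pi f$. □

### B. Proof of Lemma 3

Put $\delta=g_v-g_r$ and $f_j=B_r^jh_v-h_r-jg_r$. Then
$$f_{j+1}(s)=\max_a\big[P_af_j(s)-\zeta(s,a)\big],$$
where $\zeta(s,a)=h_r(s)+g_r-r(s,a)-P_ah_r(s)$ is nonnegative and vanishes at greedy actions.

Since $B_rh_v\le h_v+g_v$, we have $f_1\le f_0+\delta$. Monotonicity of the recursion then gives $f_{j+1}\le f_j+\delta$ for all $j$. Using a greedy action shows that each $f_j$ is $\delta$-holdable and that $\min f_j$ is nondecreasing.

We claim that
$$\operatorname{sp}(f_{j+2K})\le\tfrac12\operatorname{sp}(f_j)+3K\delta. \tag{12}$$
The properties above survive a shift of the index and the subtraction of a constant. So assume $j=0$, $\min f_0=0$ and $\max f_0=\sigma$. Put $\varepsilon=\sigma/(2K)$ and
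$$\Phi=\max\Big\{\sigma,\ \max_{0\le i\le2K}(f_i+i\varepsilon)\Big\}.$$

The function $-\Phi$ is $\varepsilon$-holdable. If $\Phi(s)=\sigma$, any action works. Otherwise, $\Phi(s)=f_i(s)+i\varepsilon$ for some $i\ge1$. The maximizing action in the recursion then satisfies $f_i(s)\le P_af_{i-1}(s)$, so $\Phi(s)\le P_a\Phi(s)+\varepsilon$.

Also $\Phi-f_0\le\sigma+2K\delta$. Lemma 1, applied to $f_0$ and $-\Phi$, gives
$$\max f_{2K}+\sigma\le\max\Phi\le\max(\Phi-f_0)+K(\delta+\varepsilon)\le\tfrac32\sigma+3K\delta .$$
Since $\min f_{2K}\ge0$, this proves (12).

Iterating (12), and using $\min f_L\le\min f_0+L\delta$, we get
$$\max f_L\le\min f_0+(L+6K)\delta+2^{-L/(2K)}\operatorname{sp}(f_0).$$
Finally, $6K\le3L$, and $\operatorname{sp}(f_0)\le K\|v-r\|$ by Lemma 2 and $v\ge r$. □

### C. Proof of Lemma 4

Fix $p$ and put $F_j=h_{(j+1)p}-h_{jp}$. Then
$$Z_{2p}-Z_p=\sum_{j\text{ odd}}\big[\min(F_{j-1}+F_j)-\min F_{j-1}-\min F_j\big]. \tag{13}$$
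By Lemma 2, $F_j$ is $(g_{(j+1)p}-g_{jp})$-holdable. Lemma 1 now gives the first bound.

For the second, put $E_j=F_j-F_{j-1}$ and $D_p=-\sum_j\min E_j$. The bracket in (13) is nonnegative for every integer $j$. Evaluating at a minimizer of $F_j$ bounds it by $\min F_j-\min F_{j-1}-\min E_j$. Summing over all $j$, and using Lemma 2, gives
$$Z_{2p}-Z_p\le D_p\le2KY. \tag{14}$$

We now use the smoothing. By (4), $\Delta_t-\Delta_{t-1}\ge-\|\Delta_{t-1}\|/w$. Define scalars $\xi_t$ by
$$\xi_t=0\ \ (t\le1),\qquad\xi_{t+1}-2\xi_t+\xi_{t-1}=\|\Delta_{t-1}\|/w .$$
Every entry of the reward $x_t+\xi_t$ is then convex in $t$. This reward has bias $h_t$ and gain $\gamma_t=g_t+\xi_t$, and $\gamma_{t+1}-\gamma_t\to Y/w$.

Put $\varepsilon_j=\gamma_{(j+1)p}-2\gamma_{jp}+\gamma_{(j-1)p}$. By convexity and Lemma 2, $E_j$ is $\varepsilon_j$-holdable. Hence $\varepsilon_j\ge0$, and telescoping gives $\sum_j\varepsilon_j=pY/w$. Convexity and Lemma 2 also show that
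$$E_{j-1}+2E_j=(h_{(j-2)p}-h_{jp})+2(h_{(j+1)p}-h_{jp})$$
is $(\varepsilon_{j-1}+2\varepsilon_j)$-holdable.

The second differences at scale $2p$ are $E_{2j-1}+2E_{2j}+E_{2j+1}$. Apply Lemma 1 to $E_{2j-1}+2E_{2j}$ and $E_{2j+1}$, and then to $E_{2j-1}$ and $2E_{2j}$. This gives
$$\begin{aligned}\min(E_{2j-1}+2E_{2j}+E_{2j+1})\le{}&\min E_{2j-1}+2\min E_{2j}+\min E_{2j+1}\\&+K(2\varepsilon_{2j-1}+4\varepsilon_{2j}+\varepsilon_{2j+1}).\end{aligned}$$
Summing over $j$ yields $-D_{2p}\le-2D_p+4KpY/w$, that is,
$$\frac{D_p}p\le\frac{D_{2p}}{2p}+\frac{2KY}w .$$
Iterate from $p=2^{-i}p_0$ to $p_0$. Since $D_{p_0}\le2KY$ and $p_0\le w$, we obtain $D_p\le2KY(1+i)2^{-i}$. Now apply (14). □

### D. Proof of Lemma 5

Fix $i\in\{j,j+1\}$, $z=z(j)$ and an integer $t\ge1$. Let $N_\ell(y)$ count how often coordinate $\ell$ leaves the value $y$ along $z(i),\dots,z(i+t)$. By (8),
$$q_{i+t}(x,z)-q_i(x,z)=\alpha\Big[4t-\sum_\ell\omega_\ell\Big],$$
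where
$$\omega_\ell=d^{\ell+1}\Big[\frac1{d-1}\sum_{y\ne z_\ell}N_\ell(y)-N_\ell(x_\ell)\Big].$$

Each coordinate moves cyclically, so its counts differ by at most one. Hence $\omega_\ell\le d^{\ell+1}$.

Each departure from a value $y\ne z_\ell$ ends a run of $d^\ell$ indices. This run starts after $j$, so it lies in $[i,i+t-1]$. The runs are disjoint, and therefore
$$\omega_\ell\le\frac{d^{\ell+1}}{d-1}\lfloor t/d^\ell\rfloor .$$

By the first bound, the coordinates with $d^{\ell+1}\le t$ contribute at most $2t$ in total. At most one coordinate has $d^\ell\le t<d^{\ell+1}$, and the second bound limits its contribution to $2t$. All others have $\omega_\ell\le0$. Thus $q_{i+t}(x,z)\ge q_i(x,z)$. □

### E. Proof of Proposition 2

Action $j\in\{0,\dots,N\}$ pays $1-j/(2N)$ before a time $\tau_j$, and zero from then on. For $j<N$, choose $\tau_j$ independently and uniformly in the block $\{2Nj+1,\dots,2N(j+1)\}$. Put $\tau_N=\infty$.

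Let $t$ be one of the first $N$ times in block $j$. The event $\tau_j\ge t$ has probability at least $1/2$. Given this event and the history, the probability that $\tau_j=t$ lies in $[1/(2N),1/2]$.

If $\tau_j=t$, action $j$ loses at least $1/2$ relative to the best action. If $\tau_j>t$, every other action loses at least $1/(2N)$. So every choice has conditional expected loss at least $1/(4N)$. Summing over the $N^2$ such times gives $N/8$. □

### F. Proofs of Corollaries 1 and 2

The function $x\mapsto x\log(2+V/x)$ is increasing. Also,
$$\log(2+\min\{R,T/w\})\le\log(2+\min\{R,T/\Lambda\})+\log(1+\Lambda/w),$$
and $w\log(1+\Lambda/w)\le\Lambda$. Hence Theorem 1 and (3) give
$$\Gamma(w,\Lambda)\le C\big(1+w/\Lambda+\log(1+\Lambda/w)\big).$$
This proves all the upper bounds. With Theorem 2, it proves Corollary 1.

For the lower bound when $w\ge\Lambda$, take one state and two actions. Use the reward $(1,0)$ until the first entry of the smoothed reward is at least $1/2$. Then use $(0,1)$ for $\lfloor w/4\rfloor+1$ steps. After $i\le w/4$ observations of the new reward, $\theta^i\ge3/4$. The first entry of the smoothed reward is then at least $3/8$, and the second is at most $1/4$. So FWL keeps the first action and has regret at least $w/4$. Here $V^\downarrow=2$ and $V=3$, which gives $\Gamma\ge cw/\Lambda$.

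When $\Lambda/w$ is large, take the largest $k$ with $4(2k+1)^{k+2}\le\Lambda/w$. It is of order $\log(\Lambda/w)/\log\log(\Lambda/w)$. Theorem 3 gives
$$\Gamma\ge\frac{k}{28\log(2+(2k+1)^2)}\ge c\,\frac{\log(\Lambda/w)}{(\log\log(\Lambda/w))^2}.\qquad\square$$
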